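# The Cost of Balanced Training Data Can Be Negative in an Open Data Market

Claude

*Autonomous unpublished manuscript*

## Abstract

An online data market can require its sellers to deliver demographically balanced datasets. Chaintreau, Maio, and Ziani showed that such a requirement can shut down a small market, and that its relative cost becomes negligible in a large one. Their market grows around a fixed roster of sellers. If anyone may sell, is the cost of fairness a cost at all?

We show that it need not be. In an open market with Shapley payments, the sellers' total profit at every pure equilibrium is bounded by a constant, however large demand becomes. Each group's revenue is therefore spent on that group's own data, even where more data is nearly useless. A balance requirement redirects this spending. In large markets, *any persistent error disparity can be reduced while marketplace revenue rises*. For learning exponents $\beta<1$, we determine exactly which targets are free in every market with given demographics. When groups share a learning curve, raising the group shares to a power $\tau\in[0,1]$ is always free if and only if $\tau\ge 1-\beta$.

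A revenue-maximizing marketplace thus has its own reason to require more balanced data.

## 1 Introduction

Groups that are scarce in training data tend to receive less accurate predictions. Training data is increasingly produced for sale, so this scarcity is partly a market outcome, and a marketplace can respond by refusing unbalanced datasets.

Chaintreau, Maio, and Ziani [4] study this intervention in a market where sellers choose how many samples to produce and share revenue by the Shapley value. They find that it can deter production when demand is small. They also find that its cost, as a fraction of each agent's utility, vanishes as buyers arrive.

Their analysis of growth holds the number of sellers fixed. Yet those sellers' profits grow linearly with demand, and a crowdsourcing platform lets almost anyone contribute. One might expect entry to make fairness harder to afford, since it removes the profits that absorb the cost. This leads to our question: *When the market is open to sellers, can a balance requirement pay for itself? If so, how much balance comes for free?*

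**Summary of contributions.** We keep the mechanism and the intervention of [4], and allow groups to differ in their maximum accuracy and in the scale of their learning curves.

- We locate *every* pure equilibrium of an open market, up to an additive constant in revenue. Total seller profit is bounded independently of demand and of the number of sellers (Theorem 4.1). Payoffs are not concave, and we do not assume that equilibria are symmetric.
- We show that *entry can reverse the sign of the cost of fairness*. With a fixed roster, every target that changes the demographics of a large market lowers revenue (Proposition 4.1). In a large open market with unequal errors, a suitable target narrows the disparity and raises revenue (Theorems 5.1 and 5.2, Corollary 5.1). If buyers agree on the relative value of the groups, all buyers with a surplus gain as well.
- We show that a well-chosen target earns, up to a constant, *the most revenue that any self-financing dataset can earn* (Corollary 5.1).
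- For $\beta<1$, we characterize the targets that are free regardless of costs and demand, by one inequality per pair of groups (Theorem 6.1). For example, with a common curve of exponent $1/2$, an imbalance of $100:1$ can always be cut to $6.25:1$ for free, and no smaller ratio has this guarantee.

**Paper organization.** Section 2 reviews earlier work, and Section 3 sets out the model. Section 4 analyzes equilibria. Section 5 shows that the cost of fairness can be negative, and Section 6 characterizes the free targets. Section 7 discusses limitations. Proofs are collected in Appendix A.

## 2 Related Literature

The closest work is [4], which builds on the marketplace of Agarwal, Dahleh, and Sarkar [1]. It observes that some buyers can benefit from an intervention. Our gains accrue to total revenue and, for separable values, to total welfare. Elzayn and Fish [6] study error inequality when the firms that *buy* data compete, whereas we study entry by its producers. Fairness constraints are also known to improve performance when data or evaluations are biased [3, 10]. Our model has no such bias.

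Rolf, Worledge, Recht, and Jordan [13] consider a planner who divides a sample budget among groups with power-law learning curves. They show that the best division over-represents minorities. Our target $\gamma^*$ is their allocation, adjusted for costs. Raising group shares to a power is also standard in multilingual training [5]. We add that strategic sellers in an open market settle on the proportional division, that an acceptance rule suffices to correct it, and that the safe corrections can be described exactly.

The economic intuition goes back to Gordon [7]: open access dissipates rent and equalizes average rather than marginal returns. Kotchen and Salant [11] show that cost-raising regulation can be beneficial in a commons. Shapley payments equal average returns for infinitesimal players [2], but our sellers choose their own sizes, so this limit cannot simply be assumed. We analyze the finite game, using Owen's integral formula [12] and the potential of Hart and Mas-Colell [8].

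## 3 Online Data Market Model

### 3.1 Datasets, sellers, and learning curves

There is a finite set $G$ of at least two groups, and there are $M$ sellers. Seller $j$ produces a dataset $x^{(j)}\in\mathbb R_{\ge0}^G$ at cost $\kappa^Tx^{(j)}$, where every $\kappa_g>0$. The aggregate dataset has $X_g=\sum_jx^{(j)}_g$ samples of group $g$. As in [4], learning does not transfer between groups.

**Definition 3.1 (Learning curve and error).** With $n$ samples of group $g$, accuracy on that group is
$$\mathcal G_g(n)=(Z_g-\alpha_gn^{-\beta})_+=Z_g\,f(n/a_g),\qquad f(z)=(1-z^{-\beta})_+ ,$$
where $Z_g,\alpha_g,\beta>0$ and $f(0)=0$. The number $a_g=(\alpha_g/Z_g)^{1/\beta}$ is the *learning ante*. If $X_g>a_g$, the *error* of group $g$ is $\epsilon_g=(a_g/X_g)^\beta$, the fraction of attainable accuracy that is missing.

The quasi-symmetric setting of [4] is the case in which all groups have the same curve.

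### 3.2 Buyers and the marketplace

Buyer $i$ values accuracy on group $g$ at $\mu_{i,g}\ge 0$ per unit, and is served at the unit price $p_g$ if it bids at least $p_g$. Truthful bidding is dominant, and the marketplace does best by maximizing $\rho_g=p_g\,|\{i:\mu_{i,g}\ge p_g\}|$ [4, Facts 4.1 and 4.2]. We fix these strategies, breaking ties toward the lowest price, and assume $\rho_g>0$.

Write $V_g=\rho_gZ_g$ and $V=\sum_gV_g$. A dataset $y$ earns revenue
$$R(y)=\sum_gV_g\,f(y_g/a_g).$$
The marketplace's utility $W$ is the revenue of the aggregate dataset. Buyer $i$'s utility is $\sum_g(\mu_{i,g}-p_g)_+\mathcal G_g(X_g)$. A seller's utility is its Shapley value in the game $T\mapsto R(\sum_{j\in T}x^{(j)})$, minus its cost.

An *equilibrium* is a pure Nash equilibrium among the sellers. *Welfare* is the sum of the buyers' and sellers' utilities.

### 3.3 Fairness in the data market

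The *demographics* of the aggregate dataset are $d_g=X_g/\sum_hX_h$. A *target* is a positive vector $\gamma$ with $\sum_g\gamma_g=1$. In the *baseline scenario*, all datasets are accepted. In the *intervention scenario*, only multiples of $\gamma$ are accepted. A superscript $f$ marks intervention outcomes. An agent's *cost of fairness* is its baseline utility minus its intervention utility.

### 3.4 Entry and growth

**Definition 3.2 (Open market).** A market is *open* if $M\cdot\min_g\kappa_ga_g\ge V$.

In an open market, revenue cannot pay every potential seller to produce even the cheapest ante. Sellers are free to produce nothing, so the condition only says that the roster is long enough.

**Definition 3.3 (Growing market).** A *growing market* is a sequence of markets with fixed curves and costs, whose $N$-th member has $N$ copies of a fixed list of buyers. It is *closed* if $M$ is fixed, and *open* if each member is open.

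Prices do not depend on $N$, so $V_g=N\bar V_g$ and $V=N\bar V$ for constants $\bar V_g$ and $\bar V$.

## 4 Data market equilibria

Both scenarios reduce to the same one-dimensional game.

**Definition 4.1 (Production game).** Let $F(n)=\sum_\ell V_\ell f(n/a_\ell)$ be a finite sum with $V_\ell,a_\ell>0$, and let $c>0$. Seller $j$ chooses $x_j\ge0$, pays $cx_j$, and receives its Shapley value in $T\mapsto F(\sum_{k\in T}x_k)$. Within such a game, write
$$X=\sum_jx_j,\qquad V=\sum_\ell V_\ell,\qquad \underline a=\min_\ell a_\ell,\qquad b=(1+\beta)^{1/\beta}\max_\ell a_\ell .$$
The game is *open* if $Mc\,\underline a\ge V$.

The baseline consists of one independent production game per group, with value $V_g$, ante $a_g$, and $c=\kappa_g$. The intervention is a single production game, with values $V_g$, antes $a_g/\gamma_g$, and $c=\kappa^T\gamma$. In an open market all of these games are open, because $\kappa^T\gamma\cdot a_g/\gamma_g\ge\kappa_ga_g$.

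**Fact 4.1 (Existence).** *Every production game has an equilibrium.*

Appendix A.1 gives the standard potential argument.

### 4.1 Closed markets

We begin with a benchmark. Define the target $\gamma^*$ by
$$\gamma^*_g\ \propto\ (\rho_g\alpha_g/\kappa_g)^{1/(1+\beta)} .$$
It stays the same along a growing market.

**Proposition 4.1 (Balance is costly in closed markets).** *Fix a growing closed market and a target $\gamma$. For all large $N$, each scenario has a unique equilibrium. The baseline has demographics $\gamma^*$, with*
$$X_g=\Big(\frac{\omega\beta\rho_g\alpha_g}{\kappa_g}\Big)^{1/(1+\beta)},\qquad \omega=M^\beta\sum_{k=1}^Mk^{-1-\beta}.$$
*If $\gamma\ne\gamma^*$, the cost of fairness is strictly positive for the marketplace and for every seller.*

See Appendix A.2 for the proof. The factor $\omega$ does not appear in [4, Lemma 4.1]. The derivation there equates the sellers' quantities before differentiating, which gives their joint optimum, and this agrees with the formula above only when $M=1$. For fixed $M$ the factor is constant, so the demographics and the amortization found in [4] are unchanged in these markets.

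### 4.2 Open markets

In an open market, identical sellers need not act alike, and first-order conditions do not identify best responses. The next theorem determines revenue without solving for individual strategies.

**Theorem 4.1 (Open markets spend their revenue on data).** *In an open production game, let*
$$D=2^{\beta+4}\,(1+1/\beta)\,c\,b .$$
*Every equilibrium satisfies the following.*

1. *Total profit is bounded: $0\le F(X)-cX\le D$.*
2. *If $F(n)-cn>D$, then $X>n$.*
3. *If $F(n)\ge cn$, then $F(X)\ge F(n)-2D$.*

The constant $D$ depends on neither the values $V_\ell$ nor $M$. We denote it by $D_g$ in the baseline game of group $g$, and by $D_\gamma$ in the intervention game.

The proof, in Appendix A.3, considers a seller below the ante who increases its output by as much as one rival produces. It earns less than that rival does, because the two datasets are substitutes. The main step is to show that these shortfalls, summed over *all* rivals, remain bounded.

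## 5 Intervention can pay for itself in open markets

By Theorem 4.1, the baseline spends nearly all of each group's revenue on that group. A dollar then earns about the same *average* return in every large group. Its *marginal* return is about $\beta\epsilon_g/(1-\epsilon_g)$, which is highest where error is highest. A balance requirement pools the groups' revenues and can move spending there.

To measure the effect, take a baseline equilibrium with all $X_g>0$. Profits are nonnegative, so $X_g>a_g$. Let $w_g=V_g(1-\epsilon_g)/W$ be group $g$'s share of revenue, and for a target $\gamma$ define
$$q_g=\frac{\gamma_g}{d_g},\qquad \lambda_g=\frac{q_g}{\sum_hw_hq_h}. \tag{1}$$
Multiplying each $X_g$ by $\lambda_g$ gives a balanced dataset that the baseline revenue can pay for.

**Theorem 5.1 (A guarantee at every market size).** *In an open market, take a baseline equilibrium with all $X_g>0$ and any intervention equilibrium. Let*
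$$\Gamma=\sum_gV_g\,\epsilon_g\,(1-\lambda_g^{-\beta}).$$

1. *If $\Gamma\ge0$, then $W^f\ge W+\Gamma-2D_\gamma$.*
2. *If $\Gamma>D_\gamma$, then $W^f\ge W+\Gamma$, and $X_g^f>\lambda_gX_g$ for every $g$.*
3. *The losses of the sellers who are worse off total at most $\sum_gD_g$.*

Appendix A.4 has the proof. The marketplace can compute $\Gamma$ from revenues, sample counts, and learning curves, without knowing production costs. In large markets, $\Gamma$ captures the leading term of the revenue change, whatever its sign.

**Theorem 5.2 (The cost of fairness in large open markets).** *Fix a growing open market, a target $\gamma$, and any equilibria. The baseline demographics and revenue shares converge, with limits*
$$d_g\propto \bar V_g/\kappa_g,\qquad w_g=\bar V_g/\bar V,$$
*and $N^\beta\epsilon_g\to e_g:=(\kappa_ga_g/\bar V_g)^\beta$. Define $\lambda$ from these limits by (1). Then $X_g^f/X_g\to\lambda_g$, and*
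$$\frac{W^f-W}{\bar V\,N^{1-\beta}}\ \longrightarrow\ \Delta:=\sum_gw_g\,e_g\,(1-\lambda_g^{-\beta}). \tag{2}$$

This is proved in Appendix A.5. With a common curve, a closed market dampens differences in $\rho_g/\kappa_g$ by the exponent $1/(1+\beta)$. An open market passes them into the data in full. Undoing this distortion is profitable.

**Corollary 5.1 (Unequal errors leave revenue unclaimed).** *In a growing open market, the target $\gamma^*$ has three properties.*

1. *It replaces each limiting error ratio $e_g/e_h$ by $(e_g/e_h)^{1/(1+\beta)}$.*
2. *It achieves*
$$\Delta=\sum_gw_ge_g-\Big(\sum_gw_ge_g^{1/(1+\beta)}\Big)^{1+\beta},$$
*which is positive unless all $e_g$ are equal.*
3. *For all large $N$, it yields $W^f\ge R(y)-2D_{\gamma^*}$ for every dataset $y$ with $R(y)\ge\kappa^Ty$.*

See Appendix A.6. Part 3 says that no other way of paying sellers out of these revenues can beat this simple acceptance rule by more than a constant.

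The rule can shrink the revenue lost to error, $V-W$, by an arbitrarily large factor. With two groups, $e_2/e_1=E>1$, and $w_2=E^{-1/(1+\beta)}$, part 2 shows that the limiting factor is at least $E^{\beta/(1+\beta)}/2^{1+\beta}$.

Buyers can share in the gain. Call values *separable* if $\mu_{i,g}=\theta_iv_g$, so that buyers differ in scale but agree on the relative value of the groups.

**Corollary 5.2 (Buyers and welfare).** *Consider a growing open market with separable values and a target with $\Delta>0$. For all large $N$, the cost of fairness is strictly negative for the marketplace and for every buyer with positive baseline utility. If such a buyer exists and $\beta<1$, welfare rises by an amount of order $N^{1-\beta}$, while the sellers' total loss stays bounded.*

Appendix A.7 gives the proof. A bounded transfer to the sellers would then make the intervention a Pareto improvement among market participants.

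## 6 Error disparities determine how much balance is free

A standards body may want more balance than $\gamma^*$ provides. It may also see only the demographics and the learning curves, and know nothing of costs or demand. How far can it go without risking revenue?

Throughout this section the curves are fixed and $0<\beta<1$. This range includes the exponents reported for language models [9], and it is where the revenue change in (2) can grow without bound. Positive demographics $d$ determine the error ratios
$$E_{gh}=\Big(\frac{a_gd_h}{a_hd_g}\Big)^{\beta}.$$

**Definition 6.1 (Free target).** A target is *free at $d$* if $\Delta\ge0$ in every growing open market whose limiting baseline demographics are $d$.

Define the increasing function
$$\Theta(s)=\frac{\beta\,(s-1)}{1-s^{-\beta}}\quad(s>1),\qquad\Theta(1)=1 .$$

**Theorem 6.1 (Characterization of free targets).** *A target $\gamma$, with $q_g=\gamma_g/d_g$, is free at $d$ if and only if*
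$$\Theta(q_g/q_h)\le E_{gh}\qquad\text{whenever } q_g>q_h. \tag{3}$$
*If (3) holds and $\gamma\ne d$, then $\Delta>0$ in every growing open market with limiting baseline demographics $d$. Moreover, $\Gamma>0$ at every baseline equilibrium with demographics $d$, in an open market of any size.*

We prove this in Appendix A.8. One group may be boosted relative to another only if its error is higher, and the permitted boost depends only on their error ratio. No condition involving three or more groups is needed.

**Example 6.1.** Let two groups share a curve with $\beta=1/2$, so that $\Theta(s)=(s+\sqrt s)/2$. A baseline imbalance of $100:1$ means an error ratio of $10$. Since $\Theta(16)=10$, the free targets are exactly those between $100:1$ and $6.25:1$. The revenue-maximizing target $\gamma^*$ is about $21.5:1$.

With many groups, the standards body does not have to choose which disadvantaged group to favor.

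**Corollary 6.1 (The most ambitious free target).** *Let $h_0$ be a group with the lowest error. The target $\hat\gamma_g\propto d_g\,\Theta^{-1}(E_{gh_0})$ is free at $d$. Among free targets, it maximizes $\gamma_g/\gamma_{h_0}$ for all $g$ simultaneously.*

A simpler rule is the *tempered target* $\gamma_g\propto a_g^{1-\tau}d_g^{\tau}$ with $\tau\in[0,1]$, which raises every error ratio to the power $\tau$. With a common curve it is $\gamma_g\propto d_g^\tau$, and $\tau=0$ is the uniform intervention of [4].

**Corollary 6.2 (The sharp tempering exponent).** *The tempered target is free at every $d$ if and only if $\tau\ge1-\beta$. Full parity, $\tau=0$, has $\Delta<0$ whenever the $e_g$ are not all equal.*

Both corollaries are proved in Appendix A.9. The target $\gamma^*$ corresponds to $\tau=1/(1+\beta)$, which exceeds $1-\beta$. An open market can therefore be made strictly more balanced than its closed counterpart while still gaining revenue over its own baseline.

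## 7 Limitations and Discussion

Several qualifications apply.

- The gain is of order $N^{1-\beta}$, so it is a vanishing share of revenue. This agrees with the amortization in [4]. The change in demographics does not vanish.
- A free target takes samples from the best-served group. That group's accuracy falls, and a buyer who values only that group loses.
- We study pure equilibria, with common linear costs and no fixed cost of entry.
- We assume no transfer between groups and a common exponent. With transfer, the baseline no longer splits by group, and we do not know which targets are free.

Within this model, entry changes what a balance requirement does. With a fixed roster, a large market already divides its spending efficiently among groups, and any other division costs revenue. With open entry, unequal errors show that spending is misallocated. This offers one explanation for the for-profit "ethical" marketplaces that motivate [4]: up to the boundary in Theorem 6.1, requiring balance raises their revenue.

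## References

[1] A. Agarwal, M. Dahleh, and T. Sarkar. A marketplace for data: An algorithmic solution. *EC*, 2019.

[2] R. J. Aumann and L. S. Shapley. *Values of Non-Atomic Games*. Princeton University Press, 1974.

[3] A. Blum and K. Stangl. Recovering from biased data: Can fairness constraints improve accuracy? *FORC*, 2020.

[4] A. Chaintreau, R. Maio, and J. Ziani. The cost of balanced training-data production in an online data market. arXiv:2501.19294, 2025.

[5] A. Conneau and G. Lample. Cross-lingual language model pretraining. *NeurIPS*, 2019.

[6] H. Elzayn and B. Fish. The effects of competition and regulation on error inequality in data-driven markets. *ACM Conference on Fairness, Accountability, and Transparency*, 2020.

[7] H. S. Gordon. The economic theory of a common-property resource: The fishery. *Journal of Political Economy* 62, 1954.

[8] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica* 57, 1989.

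[9] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

[10] J. Kleinberg and M. Raghavan. Selection problems in the presence of implicit bias. *ITCS*, 2018.

[11] M. J. Kotchen and S. W. Salant. A free lunch in the commons. NBER Working Paper 15086, 2009.

[12] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

[13] E. Rolf, T. Worledge, B. Recht, and M. I. Jordan. Representation matters: Assessing the importance of subgroup allocations in training data. *ICML*, 2021.

## A Proofs

In a production game, give the sellers independent uniform arrival times $T_k\in[0,1]$, and put $S_t=\sum_kx_k\mathbf 1[T_k\le t]$. Let $S_t^{j}$ omit seller $j$ from this sum, and let $S_t^{ij}$ omit sellers $i$ and $j$. The Shapley weight of a coalition of size $m$ equals $\int_0^1t^m(1-t)^{M-1-m}dt$. Hence seller $j$'s payment for producing $y$ is [12]
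$$\phi_j(y)=\int_0^1\mathbb E\big[F(S_t^j+y)-F(S_t^j)\big]\,dt. \tag{4}$$
All expectations below are finite sums. The payments add up to $F(X)$. Each equilibrium profit is nonnegative, since a seller can produce nothing.

### A.1 Proof of Fact 4.1

Let $\Phi(x)=\int_0^1t^{-1}\,\mathbb EF(S_t)\,dt-cX$. The integral is a fixed linear combination of the values of $F$ on nonempty coalitions, so it is continuous and bounded. Thus $\Phi$ attains a maximum on $\mathbb R_{\ge0}^M$.

Conditioning on whether $T_j\le t$ gives $\Phi(x)-\Phi(0,x_{-j})=\phi_j(x_j)-cx_j$. A maximizer is therefore an equilibrium. ∎

### A.2 Proof of Proposition 4.1

We first prove a lemma that holds in every production game.

**Lemma A.1.** *At an equilibrium, if $x_i>2b$, then $x_j\ge x_i/2$ for all $j$.*

*Proof.* On $[b,\infty)$, the derivative $F'$ is positive, strictly decreasing, and strictly convex. We also have
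$$F(v)-F(u)\ge(v-u)F'(v)\qquad\text{for } v\ge b,\ 0\le u\le v. \tag{5}$$
To see this, consider the tangent to $f$ at $z\ge(1+\beta)^{1/\beta}$. It has positive slope and intercept $1-(1+\beta)z^{-\beta}\ge0$, and it lies above the concave function $u\mapsto1-u^{-\beta}$. So it lies above $f$ on $[0,\infty)$. Summing over the terms of $F$ gives (5).

Suppose that $x:=x_i>2b$ and $x_j<x/2$. Seller $i$'s first-order condition gives
$$c=\int_0^1\mathbb EF'(S_t^i+x)\,dt\le\int_0^1\mathbb EF'(S_t^{ij}+x)\,dt .$$
Conditioning on seller $i$'s arrival, and then using the strict convexity of $F'$,
$$\begin{aligned}\phi_j'(x/2)&=\int_0^1\mathbb E\big[(1-t)F'(S_t^{ij}+x/2)+tF'(S_t^{ij}+3x/2)\big]dt\\&>\int_0^1\mathbb EF'(S_t^{ij}+x)\,dt+\frac x2\int_0^1(2t-1)\,\mathbb EF''(S_t^{ij}+x)\,dt .\end{aligned}$$
The last integral is nonnegative, because $\mathbb EF''(S_t^{ij}+x)$ is nondecreasing in $t$. So $\phi_j'(x/2)>c$. By (4) and (5),
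$$\phi_j(x/2)-\phi_j(x_j)\ge(x/2-x_j)\,\phi_j'(x/2)>c\,(x/2-x_j).$$
Seller $j$ gains by moving to $x/2$, a contradiction. ∎

*Proof of the proposition.* Consider any of the production games of the growing market. The function $F$ is proportional to $N$, while $b$, $c$, and $M$ are fixed.

If all $x_i\le2b$, a seller who adds $4bM$ samples raises its payment by at least $F(4bM)-F(2bM)$. This exceeds the added cost for large $N$. So at an equilibrium some $x_i>2b$, and Lemma A.1 gives $x_j>b$ for all $j$.

We now compare first-order conditions, as in [4, Appendix A.2]. Subtracting those of $i$ and $j$ gives
$$\int_0^1(1-t)\,\mathbb E\big[F'(S_t^{ij}+x_i)-F'(S_t^{ij}+x_j)\big]dt=0,$$
so $x_i=x_j$. The common condition is then $\frac1M\sum_{k=1}^MF'(kX/M)=c$.

Put $A=\sum_\ell V_\ell a_\ell^\beta$, so that $F(n)=V-An^{-\beta}$ for $n\ge b$. The condition reads $X^{1+\beta}=\omega\beta A/c$. Together with Fact 4.1, this gives a unique equilibrium, at which
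$$V-F(X)=(\omega\beta)^{-\frac\beta{1+\beta}}\,(Ac^\beta)^{\frac1{1+\beta}},\qquad cX=\omega\beta\,(V-F(X)). \tag{6}$$

The baseline game of group $g$ has $A=\rho_g\alpha_g$ and $c=\kappa_g$. The intervention game has $A=\sum_g\rho_g\alpha_g\gamma_g^{-\beta}$ and $c=\kappa^T\gamma$. For every positive vector $y$, Hölder's inequality gives
$$\Big(\sum_g\rho_g\alpha_gy_g^{-\beta}\Big)^{\frac1{1+\beta}}(\kappa^Ty)^{\frac\beta{1+\beta}}\ \ge\ \sum_g(\rho_g\alpha_g\kappa_g^\beta)^{\frac1{1+\beta}}, \tag{7}$$
with equality exactly when $y$ is a multiple of $\gamma^*$. By (6) and (7), any $\gamma\ne\gamma^*$ strictly lowers revenue and strictly raises total cost. The sellers share both equally, so each of them loses. ∎

### A.3 Proof of Theorem 4.1

**Lemma A.2.** *At an equilibrium, suppose $x_j\le\underline a$. Put $X'=X-x_j$.*

*(a) For all $n\ge0$, we have $cX'\ge F(n)-cn$.*

*(b) If $X'>0$, then $F(X)-cX\le2^{\beta+2}\,V\,x_{\max}/X'$, where $x_{\max}=\max_{i\ne j}x_i$.*

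*Proof.* Write $\delta_iF(s)=F(s+x_i)-F(s)$, and let $P(t)=\mathbb EF(x_j+S_t^j)$. Then $P(0)=0$ and $P(1)=F(X)$. The expectation is multilinear in the sellers' arrival probabilities, so
$$P'(t)=\sum_{i\ne j}\mathbb E\,\delta_iF(x_j+S_t^{ij}).$$
Seller $j$ does not gain by adding $y\ge0$ samples, which means
$$\int_0^1\mathbb E\big[F(x_j+S_t^j+y)-F(x_j+S_t^j)\big]dt\le cy. \tag{8}$$
Take $y=x_i$, condition on seller $i$'s arrival, and sum over $i\ne j$:
$$\sum_{i\ne j}\int_0^1\mathbb E\big[(1-t)\,\delta_iF(x_j+S_t^{ij})+t\,\delta_iF(x_j+S_t^{ij}+x_i)\big]dt\le cX'. \tag{9}$$

*Part (a).* Dropping the nonnegative second term in (9) gives
$$cX'\ge\int_0^1(1-t)P'(t)\,dt=\int_0^1P(t)\,dt.$$
Taking $y=n$ in (8) gives $F(n)-\int_0^1P(t)\,dt\le cn$. The two inequalities combine to give (a).

*Part (b).* Since $\delta_iF(s+x_i)=\delta_iF(s)+\delta_i^2F(s)$, inequality (9) can be rewritten as
$$F(X)-cX'\le-\sum_{i\ne j}\int_0^1t\;\mathbb E\,\delta_i^2F(x_j+S_t^{ij})\,dt. \tag{10}$$

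We bound the concavity of $F$ by a mixture of exponentials. Let
$$H(n)=2^{\beta+2}\sum_\ell V_\ell\,(1+n/a_\ell)^{-\beta}.$$
The function $f(z)+2^{\beta+2}(1+z)^{-\beta}$ is convex on $[0,1]$, and its slope jumps up at $1$. For $z>1$ its second derivative is
$$\beta(\beta+1)\Big[\Big(\frac2{1+z}\Big)^{\beta+2}-z^{-\beta-2}\Big]\ge0 .$$
So $F+H$ is convex on $[0,\infty)$, and $-\delta_i^2F\le\delta_i^2H$. Next, $(1+z)^{-\beta}$ is the Laplace transform of a gamma distribution. Hence $H(n)=\int e^{-\xi n}\,\nu(d\xi)$ for a positive measure $\nu$ on $(0,\infty)$ of total mass $2^{\beta+2}V$.

Fix $\xi>0$. For $i\ne j$ put $u_i=1-e^{-\xi x_i}$, and let $u_{\max}$ and $U$ be the maximum and the sum of these numbers. Let $Q(t)=\prod_{i\ne j}(1-tu_i)\le e^{-tU}$. Since $\delta_i^2e^{-\xi s}=u_i^2e^{-\xi s}$, this exponential contributes at most
$$\sum_{i\ne j}\int_0^1t\,u_i^2\prod_{k\ne i,j}(1-tu_k)\,dt\ \le\ u_{\max}\int_0^1-t\,Q'(t)\,dt\ \le\ u_{\max}\int_0^1Q(t)\,dt\ \le\ \frac{u_{\max}}U .$$
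By the concavity of $x\mapsto1-e^{-\xi x}$, we have $u_i\ge u_{\max}\,x_i/x_{\max}$. So $u_{\max}/U\le x_{\max}/X'$ for every $\xi$.

Integrating against $\nu$ bounds the right side of (10) by $2^{\beta+2}Vx_{\max}/X'$. Since $X\ge X'$, this proves (b). ∎

*Proof of the theorem.* Profits are nonnegative, so $cX\le F(X)<V\le Mc\,\underline a$. Some seller $j$ therefore has $x_j<\underline a<b$. Lemma A.2 applies to this seller, and Lemma A.1 gives $x_i\le2b$ for all $i$.

Put $\eta=1+1/\beta$. The definition of $b$ gives $F(b)\ge V/\eta$, so Lemma A.2(a) yields
$$cX\ge cX'\ge V/\eta-cb. \tag{11}$$

*Part 1.* If $V\le2\eta cb$, total profit is at most $V\le D$. Otherwise (11) gives $cX'\ge V/(2\eta)$. Lemma A.2(b) then bounds total profit by $2^{\beta+2}\cdot2b\cdot2\eta c=D$.

*Parts 2 and 3.* If $X<3b$, then (11) gives $V<4\eta cb<D$. In that case part 2 is vacuous and part 3 is immediate.

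So assume $X\ge3b$. For $z\ge3(1+\beta)^{1/\beta}$ we have $z^\beta\ge(1+\beta)^2\ge1+2\beta$, and thus $zf'(z)/f(z)=\beta/(z^\beta-1)\le1/2$. It follows that
$$nF'(n)\le F(n)/2\qquad\text{for all } n\ge X. \tag{12}$$
Lemma A.2(a) with $n=X$ gives $F(X)\le2cX$, so $F'(X)\le c$. By concavity, $F(n)-cn\le F(X)-cX\le D$ for all $n\ge X$. This proves part 2.

Part 3 is clear for $n\le X$. If $n>X$ and $cn\le F(n)$, integrating (12) gives
$$F(n)^2\le F(X)^2\,\frac nX\le F(X)^2\,\frac{F(n)}{cX}.$$
Hence
$$F(n)-F(X)\le\frac{F(X)}{cX}\,\big(F(X)-cX\big)\le2D.\qquad∎$$

### A.4 Proof of Theorem 5.1

Let $Y_g=\lambda_gX_g$. By (1), $Y=n\gamma$ for some $n>0$. Baseline profit is nonnegative in each group, so $\kappa_gX_g\le w_gW$. Thus
$$\kappa^TY\le W\sum_gw_g\lambda_g=W.$$
Since $f(z)\ge1-z^{-\beta}$, we also have
$$R(Y)\ge\sum_gV_g(1-\epsilon_g\lambda_g^{-\beta})=W+\Gamma.$$
In the intervention game these inequalities say that $F(n)\ge W+\Gamma$ and $F(n)-cn\ge\Gamma$.

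Part 1 now follows from Theorem 4.1(3), and part 2 from Theorem 4.1(2). For part 3, no seller can lose more than its baseline profit, and these profits total at most $\sum_gD_g$ by Theorem 4.1(1). ∎

### A.5 Proof of Theorem 5.2

In each production game, $c$, $b$, and $D$ are fixed while $F$ is proportional to $N$. Any fixed $n\ge b$ satisfies $F(n)\ge cn$ for large $N$. Theorem 4.1(3) then gives $\liminf F(X)/V\ge F(n)/V$, where the right side does not depend on $N$. Letting $n\to\infty$ shows that $F(X)/V\to1$. By Theorem 4.1(1), $cX/V\to1$.

It follows that
$$\frac{X_g}N\to\frac{\bar V_g}{\kappa_g},\qquad\frac{X_g^f}N\to\frac{\gamma_g\bar V}{\kappa^T\gamma}.$$
This gives the stated limits $d_g$, $w_g$, and $e_g$. Since $q_g\propto\gamma_g\kappa_g/w_g$, it also gives
$$\frac{X_g^f}{X_g}\to\frac{\gamma_g\kappa_g}{w_g\,\kappa^T\gamma}=\lambda_g.$$
For large $N$, every group exceeds its ante in both scenarios, so
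$$W^f-W=\sum_gN\bar V_g\,\epsilon_g\big(1-(X^f_g/X_g)^{-\beta}\big).$$
Dividing by $\bar VN^{1-\beta}$ gives (2). ∎

### A.6 Proof of Corollary 5.1

We have $\rho_g\alpha_g=V_ga_g^\beta$ and $e_g\propto(a_g/d_g)^\beta$. For the target $\gamma^*$ this gives $q_g\propto e_g^{1/(1+\beta)}$. So $\lambda_g=e_g^{1/(1+\beta)}/B$, where $B=\sum_hw_he_h^{1/(1+\beta)}$.

The rescaled intervention errors tend to $e_g\lambda_g^{-\beta}=B^\beta e_g^{1/(1+\beta)}$. This proves part 1 and the formula in part 2. Positivity is the strict form of Jensen's inequality.

For part 3, take $N$ so large that $W^f\ge V-\min_gV_g$. If some $y_g\le a_g$, then $R(y)\le V-V_g\le W^f$. Otherwise, $R(y)=V-\sum_g\rho_g\alpha_gy_g^{-\beta}$. Let $y^*$ be the multiple of $\gamma^*$ with the same cost as $y$. By (7),
$$R(y^*)\ge R(y)\ge\kappa^Ty^*.$$
Theorem 4.1(3) gives $W^f\ge R(y^*)-2D_{\gamma^*}\ge R(y)-2D_{\gamma^*}$. ∎

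### A.7 Proof of Corollary 5.2

With separable values, the prices are $p_g=pv_g$ for a single number $p$, and the same $m$ buyers are served in every group. In either scenario, revenue is $pm\sum_gv_g\mathcal G_g(X_g)$. Buyer $i$'s utility is therefore revenue multiplied by $(\theta_i-p)_+/(pm)$. By (2), $W^f>W$ for large $N$, which proves the first claim.

The buyers' total utility is revenue multiplied by $\sigma=\sum_i(\theta_i-p)_+/(pm)$. This number does not depend on $N$, and it is positive if some buyer has positive utility. Total seller profit is bounded in both scenarios by Theorem 4.1. So welfare changes by $(\sigma\bar V\Delta+o(1))N^{1-\beta}+O(1)$. ∎

### A.8 Proof of Theorem 6.1

Let $\psi(\lambda)=(1-\lambda^{-\beta})/(\lambda-1)$, with $\psi(1)=\beta$. As a chord slope of a smooth, increasing, strictly concave function, $\psi$ is smooth, positive, and strictly decreasing. Note that $\Theta(s)=\psi(1)/\psi(s)$.

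Put $L(u)=\ln\psi(\exp u)$. For $u\ne0$,
$$L(u)=-\frac{(1+\beta)u}2+\ln\frac{\sinh(\beta u/2)}{\sinh(u/2)},\qquad 4L''(u)=\frac1{\sinh^2(u/2)}-\frac{\beta^2}{\sinh^2(\beta u/2)} .$$
Since $\beta<1$, we have $|\sinh(\beta v)|<\beta|\sinh v|$ for $v\neq0$, so $L$ is strictly concave. For $s>1$, the function $L(u)-L(u+\ln s)$ is therefore strictly increasing. In particular,
$$\frac{\psi(\lambda)}{\psi(s\lambda)}<\Theta(s)\qquad\text{for }0<\lambda<1. \tag{13}$$

Let $G_+=\{g:\lambda_g>1\}$ and $G_-=\{h:\lambda_h<1\}$. Then
$$\Delta=\sum_{g\in G_+}w_g(\lambda_g-1)\,e_g\psi(\lambda_g)-\sum_{h\in G_-}w_h(1-\lambda_h)\,e_h\psi(\lambda_h). \tag{14}$$
Because $\sum_gw_g\lambda_g=1$, the weights $w_g(\lambda_g-1)$ in the first sum have the same total as the weights $w_h(1-\lambda_h)$ in the second.

*Sufficiency.* If $\gamma=d$, then $\Delta=0$. Otherwise $G_+$ and $G_-$ are both nonempty. Take $g\in G_+$ and $h\in G_-$, and let $s=\lambda_g/\lambda_h=q_g/q_h>1$. By (13) and (3),
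$$\frac{\psi(\lambda_h)}{\psi(\lambda_g)}<\Theta(s)\le E_{gh}=\frac{e_g}{e_h}.$$
So every $e_g\psi(\lambda_g)$ in the first sum of (14) exceeds every $e_h\psi(\lambda_h)$ in the second. Hence $\Delta>0$.

*Markets of any size.* At a baseline equilibrium with demographics $d$, put $e_g'=\epsilon_g/(1-\epsilon_g)$. With $w$ and $\lambda$ as in Theorem 5.1,
$$\Gamma=W\sum_gw_ge'_g(1-\lambda_g^{-\beta}).$$
If $q_g>q_h$, then (3) gives $\epsilon_g/\epsilon_h=E_{gh}>1$, and so $e'_g/e'_h\ge E_{gh}$. The preceding argument, with $e'$ in place of $e$, shows that $\Gamma>0$ when $\gamma\ne d$.

*Necessity.* Suppose that $s=q_g/q_h>1$ and $E_{gh}<\Theta(s)$. Set $e_k=(a_k/d_k)^\beta$ for all $k$. By continuity, there is $\lambda\in(1/s,1)$ with $e_g\psi(s\lambda)<e_h\psi(\lambda)$.

Choose a probability vector $w$ supported on $\{g,h\}$ with $w_gs\lambda+w_h\lambda=1$. Then $\lambda_g=s\lambda$ and $\lambda_h=\lambda$, and (14) is negative. It remains negative after a small perturbation that makes every $w_k$ positive.

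Finally, replicate a single buyer with values $\mu_k=w_k/Z_k$, set $\kappa_k=w_k/d_k$, and include enough sellers to keep each market open. By Theorem 5.2, this growing market has the limits $d$, $w$, and $e$. So $\gamma$ is not free at $d$. ∎

### A.9 Proofs of Corollaries 6.1 and 6.2

*Corollary 6.1.* The function $\Theta$ is a bijection of $[1,\infty)$, since it is continuous, strictly increasing, and at least $\beta(s-1)$. The function $\ln\Theta(\exp u)=L(0)-L(u)$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. That is, $\Theta(ss')\ge\Theta(s)\Theta(s')$ for $s,s'\ge1$.

For $\hat\gamma$, rescale $q$ so that $q_g=\Theta^{-1}(E_{gh_0})\ge1$. If $q_g>q_h$, then
$$E_{gh}=\Theta(q_g)/\Theta(q_h)\ge\Theta(q_g/q_h),$$
which is (3). Conversely, (3) forces $q_g/q_{h_0}\le\Theta^{-1}(E_{gh_0})$ for every free target. ∎

*Corollary 6.2.* The case $\tau=1$ is trivial. For $\tau<1$, the tempered target has $q_g/q_h=E_{gh}^{(1-\tau)/\beta}$. As $d$ varies, $E_{gh}$ takes every positive value. So the target is free at every $d$ exactly when
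$$\Theta(s)\le s^{\beta/(1-\tau)}\qquad\text{for all }s>1.$$
Concavity of $z^\beta$ gives $1-s^{-\beta}\ge\beta(1-1/s)$, and therefore $\beta(s-1)\le\Theta(s)\le s$. The displayed condition thus holds if and only if $\beta/(1-\tau)\ge1$.

For $\tau=0$ we have $q_g\propto e_g^{1/\beta}$, and (2) becomes
$$\Delta=\sum_gw_ge_g-\Big(\sum_gw_ge_g^{1/\beta}\Big)^\beta .$$
Since $1/\beta>1$, Jensen's inequality makes this negative unless all $e_g$ are equal. ∎
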